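\documentclass[conference,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\restate}[3]{\noindent\textbf{#1~\ref{#2}} (restated). \emph{#3}\par\smallskip}

\newcommand{\bd}{b_{\mathrm{dtr}}}
\newcommand{\ud}{u_{\mathrm{dtr}}}
\newcommand{\ua}{u_{\mathrm{acc}}}

\begin{document}
\title{Deterring Twice: A Short Proof of the PRECEDE Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A front-runner sees a pending blockchain transaction and races it for its reward.
The PRECEDE protocol of Chen, Zheng, Li, and Eyal discourages this with a lottery:
A bid $b$ has weight $b^k$, where $k>1$, and a loser pays $\gamma b$, where $\gamma>0$.
Their main theorem concerns a finite game in which a user and an attacker alternately raise one bid each, with the attacker last.
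It states that for $k\ge\max\{2,\exp(1/\gamma)/\gamma\}$ there is a subgame-perfect equilibrium in which the user bids once and the attacker stays out.

We give a short, self-contained proof, which needs only $k\ge 1+1/\gamma$.
The idea is to use the entry-deterrence inequality a second time, against the user, with the attacker's bid in place of the reward.
We also recover the conditional form of the theorem, without an external equilibrium-existence theorem, and derive the exact anti-spam threshold $k\ge\ln 2/\ln(1+\gamma)$ from one quadratic interpolation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Blockchains reward users for useful transactions such as arbitrage.
These transactions are visible before they are ordered, so an attacker can copy one and try to have her copy executed first.
This is \emph{front-running}~\cite{daian}.
If the highest bid always goes first, the user can protect her reward only by bidding all of it.

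Chen, Zheng, Li, and Eyal~\cite{precede} address this problem with \emph{PRECEDE}, which draws the first transaction with probability proportional to the $k$-th power of its bid~(\S\ref{sec:model}).
The winner earns a reward $R$ and pays her bid, and each loser pays $\gamma$ times hers.
They study a finite alternating game between a user and an attacker, in which each holds at most one transaction and the attacker moves last.
Their main theorem gives a Subgame-Perfect Nash Equilibrium (SPNE) in which the user places a \emph{deterrence bid} at once and nobody acts again.
It holds for $k\ge\max\{2,\exp(1/\gamma)/\gamma\}$.
More generally, it holds whenever $k\ge\ln2/\ln(1+\gamma)$ and, in the two-step game, deterring the attacker pays more than \emph{accommodating} her entry.

To our knowledge, theirs is the only earlier proof~(\S\ref{sec:related}).
Most of its length goes to three calculus arguments (for anti-spam, for profitability, and for the bound on~$k$) and to adapting a general existence theorem to unbounded bids.
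In this work, we replace all four.

We begin with the properties of the lottery~(\S\ref{sec:precede}).
The deterrence bid is a fixed fraction $\delta$ of the reward.
Profitability, that is $\delta<1$, follows by comparing two chords of a convex function.
The anti-spam threshold follows by interpolating $t^{1/k}$ at three points.

Our main simplification is in the game analysis~(\S\ref{sec:game}).
Suppose the user bids~$x$, the attacker enters with a best response~$y$, and the user wins with probability~$q$.
Split the reward into two parts, $y$ and $R-y$.
Since $\delta\le1$, the attacker's bid deters entry into a contest for the first part.
The user's utility is therefore at most her share $q(R-y)$ of the second, and the attacker's first-order condition puts this below~$R/k$.
Meanwhile, the formula for $\delta$ shows directly that deterrence pays at least $R/k$ when $k\ge1+1/\gamma$.
This range contains the earlier one, and it starts at the exponent that maximizes the user's revenue~(\S\ref{sec:param}).

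To summarize, we contribute
(1)~a short proof of the deterrence equilibrium in the game of~\cite{precede}, under either of its two hypotheses;
(2)~the weaker sufficient condition $k\ge1+1/\gamma$; and
(3)~short proofs of the anti-spam threshold and of profitability above it.
No proof below relies on a result of~\cite{precede}.

\section{Related Work}\label{sec:related}

The protocol, the game, the deterrence bid, the anti-spam threshold, and the equilibrium theorem are due to Chen et al.~\cite{precede}, who also survey other defenses against front-running.
We keep several of their ideas: the computation of the deterrence bid, the reduction of spam to two bids, the attacker's first-order condition, the use of her last move (our Lemma~\ref{lem:last}), and the form of the equilibrium profile.

The proofs differ in the remaining steps.
Chen et al.\ bound the accommodation utility by $R/(k\min\{1,\gamma\})$, discarding the user's payment.
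Showing that deterrence beats this bound takes a case distinction, exponential estimates, and two auxiliary functions~\cite[App.~F]{precede}.
We keep the payment, and that step disappears.
Their anti-spam proof uses the monotone l'H\^opital rule and three nested auxiliary functions~\cite[App.~C]{precede}; ours uses the sign of one third derivative.
Their existence proof caps the bids, invokes Hellwig and Leininger~\cite{hl}, and removes the caps by induction~\cite[App.~G]{precede}; ours is one induction on the uncapped game.

That induction follows a known method, which tracks closed sets of equilibrium plays and answers each deviation with an unfavorable continuation.
It goes back to Harris~\cite{harris} and to Hellwig and Leininger~\cite{hl}.
We carry out in full the special case that we need.

The lottery is a Tullock contest~\cite{tullock} in which losers pay at rate~$\gamma$.
For $\gamma=1$ and one move per player, Gao, Lu, and Wang~\cite{gao} characterize when the leader preempts the follower.

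The two-bid inequality behind anti-spam compares normalized Tsallis binary entropies of orders $1/k$ and $1+1/k$.
Comparisons of this kind appear in Liu and Wang~\cite{liuwang} and Liu~\cite{liu}, and we claim no novelty for the inequality.
Our proof of it uses the classical device of matching moments and interpolating~\cite{ks}.
A recent preprint~\cite{sybil} characterizes Sybil-proofness under partial payments, also by replacing several bids with one of equal score.
That result is close to Theorem~\ref{thm:spam}; we have not compared the two proofs.

\section{Model}\label{sec:model}

We recall the ordering rule of~\cite{precede}~(\S\ref{sec:model:order}) and the revenue it induces~(\S\ref{sec:model:rev}).
Throughout, $R>0$, $k>1$, and $\gamma>0$.

\subsection{Ordering and Reward}\label{sec:model:order}

Participants publish finitely many transactions, each with a positive bid.
A bid $b$ has \emph{weight} $b^k$ and wins with probability $b^k/W$, where $W$ is the total weight.
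The owner of the winning bid receives $R$ and pays~$b$.
Every other bid $b$ costs its owner~$\gamma b$.
A participant's \emph{revenue} is her expected reward minus her expected payment.

\subsection{Revenue Against One Rival}\label{sec:model:rev}

We will need to vary the reward.
In a contest for a reward~$V$, the revenue of a bid $b$ against a bid $c$ is
\begin{equation}\label{eq:pi}
  \pi_V(b,c)\coloneqq\frac{b^k(V-b)-c^k\,\gamma b}{b^k+c^k}.
\end{equation}
A zero bid stands for abstention, and $\pi_V(0,0)\coloneqq0$.
Otherwise $\pi_V(b,c)$ is a weighted average of $V-b$ and~$-\gamma b$.

\section{PRECEDE}\label{sec:precede}

We derive the deterrence bid~(\S\ref{sec:dtr}), the anti-spam threshold~(\S\ref{sec:spam}), and profitability~(\S\ref{sec:profit}).

\subsection{Deterrence Bid}\label{sec:dtr}

Define
\begin{equation}\label{eq:delta}
  \delta\coloneqq\left(\frac{(k-1)^{k-1}}{\gamma k^k}\right)^{1/k}
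  =\frac{1-1/k}{\bigl(\gamma(k-1)\bigr)^{1/k}}.
\end{equation}

\begin{lemma}[Entry deterrence]\label{lem:dtr}
  Let $V,c>0$.
  Then $\pi_V(b,c)\le0$ for all $b\ge0$ if and only if $c\ge\delta V$.
\end{lemma}

Indeed, $\pi_V(0,c)=0$, and for $b>0$ the revenue has the sign of $b^{k-1}(V-b)-\gamma c^k$.
The first term has derivative $b^{k-2}((k-1)V-kb)$, so it peaks at $b=(1-1/k)V$, with value $\gamma(\delta V)^k$.
This proves the lemma.

The \emph{deterrence bid} is $\bd\coloneqq\delta R$.
Unopposed, it earns $\ud\coloneqq(1-\delta)R$.

\subsection{Anti-Spam}\label{sec:spam}

A participant \emph{merges} her bids $b_1,\dots,b_n$ by replacing them with the single bid $(\sum_j b_j^k)^{1/k}$.

\begin{theorem}[Anti-spam threshold]\label{thm:spam}
  Merging never changes the revenue of other participants.
  It weakly increases the merging participant's revenue, for all bids of all participants, if and only if
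  \begin{equation}\label{eq:as}
    (1+\gamma)^k\ge2,\quad\text{that is,}\quad k\ge\frac{\ln2}{\ln(1+\gamma)}.
  \end{equation}
\end{theorem}

Intuitively, the worst-case saving from merging two bids is a combination of five values of $t^{1/k}$.
The same combination vanishes on quadratics, and its sign is determined by the third derivative.
Appendix~\ref{app:spam} gives the proof.

\subsection{Profitability}\label{sec:profit}

\begin{proposition}[Profitability]\label{prop:profit}
  If \eqref{eq:as} holds, then $\delta<1$, and hence $\ud>0$.
\end{proposition}

To see this, put $t=k/(k-1)>1$, so that $\delta^k=(t-1)/(\gamma t^k)$.
If $t\le1+\gamma$, this is less than~$1$.
If $t>1+\gamma$, convexity of the $k$-th power gives
\[
  \frac{t^k-1}{t-1}\ge\frac{(1+\gamma)^k-1}{\gamma}\ge\frac1\gamma,
\]
so again $\gamma t^k>t-1$.

\section{Game-Theoretic Analysis}\label{sec:game}

We state the game~(\S\ref{sec:game:model}), compare deterrence with accommodation~(\S\ref{sec:game:two}), and build the equilibrium for any number of steps~(\S\ref{sec:game:multi}).

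\subsection{Game Model}\label{sec:game:model}

The game $\mathcal G_m$ has $2m$ steps, where $m\ge1$, and perfect information.
The user $P_1$ holds a bid $x$ and the attacker $P_2$ holds a bid $y$, both initially~$0$.
The user moves at odd steps and the attacker at even steps.
The mover keeps her bid or raises it by any amount, except that the attacker must keep $y=0$ while $x=0$.
The final bids determine the utilities
\[
  u_1(x,y)=\pi_R(x,y),\qquad u_2(x,y)=\pi_R(y,x).
\]
A subgame is \emph{all-zero} if it starts at a step of the user with $x=y=0$.

This is the game $\mathcal G_m^{k,\gamma}$ of~\cite{precede}.
Theorem~\ref{thm:spam} motivates its restriction to one transaction per player and plays no further role.
As in~\cite{precede}, the equilibrium statements concern this game.

All strategies are pure.
We use the one-step deviation principle~\cite[Lemma~98.2]{or}:
In a finite-horizon game of perfect information, a profile is an SPNE if and only if no mover, at any history, gains by changing her action at that history alone.

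\subsection{Two-Step Comparison}\label{sec:game:two}

For $x>0$, the function $u_2(x,\cdot)$ is continuous on $[0,\infty)$ and tends to $-\infty$, so it has a smallest maximizer~$y^*(x)$.
Following~\cite{precede}, the \emph{accommodation utility} is
\[
  \ua\coloneqq\sup_{0<x<\bd}u_1\bigl(x,y^*(x)\bigr).
\]

\begin{lemma}[Accommodation bound]\label{lem:acc}
  If $\delta\le1$, then $\ua\le R/k$.
\end{lemma}

The lemma rests on the identity
\[
  u_1(x,y)=\pi_y(x,y)+q\,(R-y),
\]
where $q$ is the user's winning probability.
The first term is non-positive by Lemma~\ref{lem:dtr}, and the attacker's optimality bounds the second.
Appendix~\ref{app:acc} gives the proof.

\begin{corollary}[Explicit exponent]\label{cor:k}
  If $k\ge1+1/\gamma$, then \eqref{eq:as} holds and $\ud\ge R/k\ge\ua$.
\end{corollary}

Indeed, $(1+\gamma)^k\ge1+k\gamma>2$.
Since $\gamma(k-1)\ge1$, Equation~\ref{eq:delta} gives $\delta\le1-1/k$.
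Thus $\ud\ge R/k$, and Lemma~\ref{lem:acc} applies.

\subsection{Multiple-Step Equilibrium}\label{sec:game:multi}

An SPNE must prescribe play after every deviation.
We need to know that such play exists and that it does not reward the user.

\begin{lemma}[Existence]\label{lem:exist}
  Every subgame that starts with $x>0$ has an SPNE.
\end{lemma}

Working backward, we show that the equilibrium plays form a closed set, so the mover has a best one to choose.
Large bids are self-defeating, which supplies the compactness.
Appendix~\ref{app:exist} gives the proof.

\begin{lemma}[Last-move bound]\label{lem:last}
  Let $\delta<1$.
  In any SPNE of a subgame that starts just after a positive bid of the user, her utility is at most $\max\{\ud,\ua\}$.
\end{lemma}

The reason is that the attacker moves last, so she never finishes below $y^*(x)$.
Appendix~\ref{app:last} gives the proof.

\begin{theorem}[Deterrence equilibrium]\label{thm:main}
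  Let $k>1$ and $\gamma>0$, and assume that either
  \begin{enumerate}
    \item[(a)] $k\ge\ln2/\ln(1+\gamma)$ and $\ud\ge\ua$, or
    \item[(b)] $k\ge1+1/\gamma$.
  \end{enumerate}
  Then, for every $m\ge1$, each all-zero subgame of $\mathcal G_m$, including $\mathcal G_m$ itself, has an SPNE in which the user bids $\bd$ at her first step and never raises it, and the attacker never enters.
  The user earns $\ud>0$.
\end{theorem}

We prescribe deterrence and use Lemma~\ref{lem:exist} for the play after any other positive bid.
Lemma~\ref{lem:dtr} rules out the attacker's deviations, and Lemma~\ref{lem:last} rules out the user's.
Appendix~\ref{app:main} gives the proof.

Case~(a) contains Theorems~3 and~4 and Corollary~2 of~\cite{precede}, whose game analysis assumes~\eqref{eq:as} throughout.
Case~(b) contains their explicit bound, because
\[
  \max\{2,\exp(1/\gamma)/\gamma\}>1+1/\gamma.
\]
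For $\gamma>1$ the first term of the maximum shows this, and for $\gamma\le1$ the second does, as $\exp(1/\gamma)>1+1/\gamma$.

\section{Parameter Selection and User Revenue}\label{sec:param}

The single exponent $k=1+1/\gamma_{\min}$ satisfies case~(b) for every $\gamma\ge\gamma_{\min}$.
At $k=1+1/\gamma$, Equation~\ref{eq:delta} gives $\ud=\gamma R/(1+\gamma)$.
Chen et al.\ show that no exponent gives a larger deterrence revenue~\cite[Prop.~4]{precede}, so this optimum is attained in equilibrium for every $\gamma>0$.

For the rate $\gamma=0.259$ that they measure on Uniswap~V2, their proved bound requires $k$ of about $184$ and leaves the user about $0.026R$.
Theorem~\ref{thm:main} allows $k\approx4.86$ and leaves her about $0.206R$.

We do not claim that case~(b) is tight.
The simulations in~\cite{precede} support $k=3.010$ at this rate.
For exponents that satisfy~\eqref{eq:as} but lie below $1+1/\gamma$, we prove only the conditional case~(a).

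\section{Conclusion}\label{sec:conclusion}

When deterrence is profitable, the inequality that keeps the attacker out also limits what the user gains by letting her in.
This observation replaces the longest estimate in the equilibrium analysis of PRECEDE's bidding game, and it lowers the sufficient exponent to $1+1/\gamma$.

\appendices

\section{Proof of Theorem~\ref{thm:spam}}\label{app:spam}

\restate{Theorem}{thm:spam}{Merging leaves the others' revenues unchanged. It never lowers the merging participant's revenue if and only if $(1+\gamma)^k\ge2$.}

\begin{proof}
A bid $b$ has expected reward $Rb^k/W$ and expected payment $\gamma b+(1-\gamma)b^{k+1}/W$.
Merging preserves each participant's total weight, so it changes only the merging participant's payment.
Bids can be merged two at a time, so it suffices to treat two.

Let $a=1/k\in(0,1)$.
Write the two bids as $p^ab$ and $s^ab$, where $b$ is the merged bid, $p+s=1$, and $p\ge s>0$.
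With $w=b^k/W\in(0,1]$, merging saves $b\Delta$, where
\[
  \Delta=\gamma\bigl[p^a+s^a-1\bigr]-(1-\gamma)\,w\bigl[1-p^{1+a}-s^{1+a}\bigr].
\]

\emph{Necessity.}
For two equal bids and no others, $p=s=1/2$ and $w=1$.
Then $\Delta=2^{-a}(1+\gamma)-1$, which is negative if \eqref{eq:as} fails.

\emph{Sufficiency.}
Condition~\eqref{eq:as} says that $\gamma\ge\gamma_0$, where $\gamma_0\coloneqq2^a-1\in(0,1)$.
Both brackets are non-negative and $(1-\gamma)w\le1-\gamma_0$, so
\[
  \Delta\ge p^a(p+\gamma_0s)+s^a(s+\gamma_0p)-1=L(t^a),
\]
where, for a function $\phi$ of $t$,
\begin{multline*}
  L(\phi)\coloneqq s\,\phi(2p)+p\,\phi(2s)\\
  +(p-s)\bigl(\phi(p)-\phi(s)\bigr)-\phi(1).
\end{multline*}
If $p=s$, then $L=0$, so let $p>s$.
Since $p+s=1$ and $4ps+(p-s)^2=1$, we have $L(1)=L(t)=L(t^2)=0$.

Let $Q$ be the polynomial of degree at most two that agrees with $t^a$ at $s<1<2p$, and let $e(t)=t^a-Q(t)$.
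The Lagrange remainder formula (Rolle's theorem applied three times) gives, for each $t\in[s,2p]$, some $\xi\in[s,2p]$ with
\[
  e(t)=\frac{a(a-1)(a-2)\,\xi^{a-3}}{6}\,(t-s)(t-1)(t-2p).
\]
The fraction is positive, so $e\ge0$ on $[s,1]$.
This interval contains $2s$ and $p$.
Hence
\[
  L(t^a)=L(e)=p\,e(2s)+(p-s)\,e(p)\ge0.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:acc}}\label{app:acc}

\restate{Lemma}{lem:acc}{If $\delta\le1$, then $\ua\le R/k$.}

\begin{proof}
Fix $0<x<\bd$, and let $y=y^*(x)$ and $q=x^k/(x^k+y^k)$.
By Lemma~\ref{lem:dtr},
\[
  u_2(x,y)=(1-q)(R-y)-q\gamma y>0.
\]
So $y>0$ is an interior maximizer.
As $y\,\partial q/\partial y=-kq(1-q)$, the condition $y\,\partial u_2/\partial y=0$ reads
\[
  kq(1-q)(R-y+\gamma y)=(1-q)y+q\gamma y.
\]
The right-hand side is less than $(1-q)R$, because $u_2(x,y)>0$.
Dividing by $k(1-q)$ and dropping $\gamma y$ on the left gives $q(R-y)<R/k$.

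Since $y\ge\delta y$, Lemma~\ref{lem:dtr} with $V=c=y$ gives $\pi_y(x,y)\le0$.
By Equation~\ref{eq:pi},
\[
  u_1(x,y)=\pi_y(x,y)+q\,(R-y)<R/k.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

\restate{Lemma}{lem:exist}{Every subgame that starts with $x>0$ has an SPNE.}

\begin{proof}
Let the subgame have $N$ steps, and identify a play with its vector of raises $z\in[0,\infty)^N$.
Since $x>0$, every such vector is feasible and both utilities are continuous in~$z$.
Let $E_t$ be the set of plays whose last $N-t$ raises are generated by an SPNE of the subgame after $(z_1,\dots,z_t)$.
We use two facts.

\emph{(i) A sequence in $E_t$ whose first $t$ coordinates are bounded is bounded.}
By Equation~\ref{eq:pi}, a player $P_i$ with final bid $b$ has
\begin{equation}\label{eq:bounds}
  -(1+\gamma)\,b\le u_i\le R-\min\{1,\gamma\}\,b.
\end{equation}
Each player can stop raising after step~$t$, so the left inequality bounds her equilibrium utility from below along the sequence.
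The right inequality then bounds her final bid.

\emph{(ii) Let $P_i$ move at step $t$.
Then $z\in E_{t-1}$ if and only if $z\in E_t$ and, for every $r\ge0$, some $z'\in E_t$ begins with $(z_1,\dots,z_{t-1},r)$ and has $u_i(z')\le u_i(z)$.}
This holds because an SPNE consists of an SPNE after each possible first move, together with a first move that is optimal given these.
Call $z'$ a \emph{witness} for $z$ and~$r$.

We show by downward induction on $t$ that $E_t$ is closed and that every history of length $t$ extends to a play in~$E_t$.
For $t=0$ this proves the lemma.
It is true for $E_N=[0,\infty)^N$.
Assume it for some $t\ge1$, and let $P_i$ move at step~$t$.

\emph{Closedness.}
Let $z^n\to z$ with $z^n\in E_{t-1}$.
Then $z\in E_t$.
Fix $r$ and take a witness for each $z^n$ and~$r$.
By~(i), these witnesses have a limit point.
It lies in $E_t$, and by continuity it is a witness for $z$ and~$r$.
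So $z\in E_{t-1}$.

\emph{Extension.}
Fix a history $h$ of length $t-1$.
Among the plays in $E_t$ that extend $h$, take a sequence along which $u_i$ tends to its supremum.
By~\eqref{eq:bounds}, the $t$-th coordinates are bounded.
By~(i) and the closedness of $E_t$, some play $z$ attains the supremum.
For every $r$, the history $(h,r)$ extends to a play in $E_t$, which is a witness for $z$ and $r$ by maximality.
So $z\in E_{t-1}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:last}}\label{app:last}

\restate{Lemma}{lem:last}{If $\delta<1$, any SPNE that follows a positive bid of the user gives her at most $\max\{\ud,\ua\}$.}

\begin{proof}
Let $(x,y)$ be the final bids, so $x>0$.
The utility $u_1(x,y)$ is an average of $R-x$ and $-\gamma x$.
If $x\ge\bd$, both are at most $\ud$, since $\ud>0$.

If $x<\bd$, then $R-x>0>-\gamma x$, so $u_1(x,\cdot)$ is decreasing.
Moreover $y\ge y^*(x)$, as otherwise the attacker would strictly gain by bidding $y^*(x)$ at the last step.
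Hence $u_1(x,y)\le u_1(x,y^*(x))\le\ua$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\restate{Theorem}{thm:main}{Under (a) or (b), every all-zero subgame has an SPNE in which the user bids $\bd$ throughout, the attacker bids $0$ throughout, and the user earns $\ud>0$.}

\begin{proof}
By Corollary~\ref{cor:k}, (b) implies (a), so assume~(a).
By Proposition~\ref{prop:profit}, $\delta<1$ and $\ud>0$.

Call a history \emph{regular} if all of the user's bids so far lie in $\{0,\bd\}$ and all of the attacker's are~$0$.
At regular histories, let the user bid $\bd$ and the attacker bid~$0$.
When a history first becomes irregular, $x>0$, since the attacker cannot enter before the user.
In the subgame that starts there, let the players follow an SPNE given by Lemma~\ref{lem:exist}.
This defines a profile, and it remains to exclude one-step deviations at regular histories.

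The attacker earns $0$ by complying.
She has a choice only when $x=\bd$.
The user's final bid is then at least $\bd$, so every outcome gives the attacker at most $0$ by Lemma~\ref{lem:dtr}.

The user earns $\ud$ by complying.
Bidding $0$, when feasible, gives her $\ud$ if she has another step and $0$ otherwise.
Any other bid gives her at most $\max\{\ud,\ua\}=\ud$ by Lemma~\ref{lem:last}.

The profile is therefore an SPNE.
Every all-zero subgame starts at a regular history, so the profile generates the stated play in each of them.
\end{proof}

\end{document}
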